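\documentclass[twoside]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\ve}[1]{\bm{#1}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\s}{\mathbf s}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\q}{\mathbf q}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\title{A Short Proof of Identifiability for\\ Independent Innovation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent innovation analysis (IIA) recovers the innovations of a general nonlinear vector autoregressive (NVAR) process when they are conditionally independent and modulated by an auxiliary variable. However, the proof of this result by Morioka, H\"alv\"a and Hyv\"arinen needs a system of mixed second derivatives, three imported lemmas on exponential families, and an analysis of the zero pattern of a Jacobian. Here, we replace these by an elementary observation: a sum of two non-constant functions of separate variables can follow a curve only by staying on a straight line. The observation comes from one use of the chain rule. The whole proof takes about a page, is self-contained, and covers both contrastive learning algorithms of IIA. We further show that continuity can replace smoothness, and that the feature extractor need not be assumed invertible when the sufficient statistics are injective.
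\end{abstract}

\section{INTRODUCTION}

A vector autoregressive model explains each observation of a time series by its past and by a new random input, the \textit{innovation}. The innovations often have a meaning of their own, so it matters whether the data determine them. When they enter nonlinearly, mutual independence is not enough, as is known from nonlinear independent component analysis (NICA; \citealp{Hyvarinen1999}). Identifiability can be restored if an auxiliary variable modulates the distributions of the components \citep{Hyvarinen2016,Hyvarinen2019,Khemakhem2020}. \citet{Morioka2021} carried this principle over to nonlinear vector autoregressive (NVAR) models, under the name of independent innovation analysis (IIA). Their main theorem says that contrastive learning recovers the innovations up to their order and an invertible transformation of each.

The proof of that theorem has two parts. The first compares log-densities at several values of the auxiliary variable, and obtains an affine relation between the true and the learned sufficient statistics. The second, where the difficulty lies, shows that such a relation cannot mix the components. Following \citet{Hyvarinen2019} and \citet{Khemakhem2020}, it takes mixed second derivatives and solves the resulting linear system, using rank lemmas from the latter paper. It then argues that the Jacobian has one non-zero entry in each row, and that the position of this entry is the same at all points. Mixed second derivatives have remained the standard tool \citep{Yao2022,Yi2026}, and recent developments of IIA likewise assume $C^2$ diffeomorphisms \citep{Virolainen2026,Yamada2026}. For particular two-parameter families, \citet{Sorrenson2020} instead compare terms in series expansions.

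We give a shorter argument for the second part. The learned statistics of one feature move along a curve $\ve\psi$, because the feature $v$ is a scalar. The affine relation writes them as a sum of functions of separate variables,
\[
 \ve\psi(v(\ve\xi,\ve\zeta))=\F(\ve\xi)+\G(\ve\zeta).
\]
By the chain rule, every derivative of $\F$ is parallel to every derivative of $\G$, since both are multiples of $\ve\psi'$. So if both summands vary, the sum stays on a line. This is impossible with two or more sufficient statistics, and hence each feature depends on a single innovation. The argument is global, and needs no second derivative and no rank condition on derivatives.

\section{MODEL DEFINITION}

\subsection{Mixing and Demixing}

We use the model of \citet{Morioka2021}. Observations $\x_t\in\R^n$ are generated from innovations $\s_t\in\R^n$ by
\begin{equation}
 \x_t=\f(\x_{t-1},\s_t), \label{eq:f}
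\end{equation}
and an auxiliary variable $\uu_t$ is observed with them. We abbreviate $(\x_t,\x_{t-1},\s_t,\uu_t)$ to $(\x,\y,\s,\uu)$. The augmented model
\begin{equation}
 \tilde\f(\s,\y)=(\f(\y,\s),\y) \label{eq:fa}
\end{equation}
is assumed invertible, so that $\s=\g(\x,\y)$ for a demixing function $\g$. The dimension of $\y$ plays no role below, so $\y$ may equally well collect several lags.

\subsection{Distribution of the Innovations}
\label{sec:innov}

Let $\set S=\set S_1\times\dots\times\set S_n$ be a product of open intervals, and let $\set Y$ be a connected open set. The reader may take $\set S=\set Y=\R^n$, as is implicit in the original proof.
\begin{enumerate}
\item[A1.] Given $\uu$, the pair $(\s,\y)$ takes values in $\set S\times\set Y$ and has there a positive density $p(\s|\uu)\,p(\y|\uu)$, with
\begin{equation}
 p(\s|\uu)=\prod_{i=1}^n\frac{Q_i(s_i)}{Z_i(\uu)}\exp\big[\ve\lambda_i(\uu)^T\q_i(s_i)\big]. \label{eq:exp}
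\end{equation}
Here $\q_i=(q_{i1},\dots,q_{ik})^T$ are the sufficient statistics and $\ve\lambda_i(\uu)\in\R^k$ the natural parameters.
\item[A2.] For each $i$: (a) $\ve\theta^T\q_i$ is constant on $\set S_i$ only if $\ve\theta=0$; (b) $\q_i$ is not constant on any non-empty open interval.
\end{enumerate}
We write $\q(\s),\ve\lambda(\uu)\in\R^{nk}$ for the stacked vectors.

The factorization in A1 is the form in which \citet{Morioka2021} use temporal independence. They take the family to be \textit{strongly exponential} in the sense of \citet{Khemakhem2020}, which means that $\ve\theta^T\q_i$ is constant on a set of positive measure only if $\ve\theta=0$. This implies both parts of A2. The formula printed in their footnote expresses only A2(a). We show in Section~\ref{sec:examples} that their theorem is false without A2(b), so stating it loses no generality.

\section{LEARNING ALGORITHMS}

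We state the results for the two contrastive algorithms, and then relax their regularity conditions.

\subsection{General Contrastive Learning (IIA-GCL)}

IIA-GCL uses logistic regression to tell real triples $(\x,\y,\uu)$ from triples in which $\uu$ has been replaced by an independent copy. The regression function is
\begin{equation}
 r(\x,\y,\uu)=\sum_{a=1}^n\ve\mu_a(\uu)^T\ve\psi_a\big(h_a(\x,\y)\big)+\phi(\y,\uu)+\eta\big(\h(\x,\y),\y\big), \label{eq:r}
\end{equation}
where $\h=(h_1,\dots,h_n)$ is the feature extractor, $\ve\psi_a=(\psi_{a1},\dots,\psi_{ak})^T$ is a function of one real variable, and $\ve\mu_a(\uu)\in\R^k$. The regression function of \citet{Morioka2021} is the special case $\eta=\beta(\h)+\gamma(\y)$, with their term $\alpha(\uu)$ absorbed in $\phi$.\footnote{A joint term $\eta$ is also used by \citet{Virolainen2026} and \citet{Yamada2026}. It lets Eq.~\ref{eq:r} represent the optimum even when $\s$ and $\y$ are marginally dependent. It cancels in the proof, so its form is immaterial there.}

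If the two classes have densities $p$ and $p^*$, the population loss is proportional to the integral of $p\log(1+e^{-r})+p^*\log(1+e^{r})$, which is minimized pointwise by $r=\log(p/p^*)$. As in the original proof, training with universal approximation capability in the limit of infinite data is taken to mean that this optimum is reached at every point of the support:
\begin{equation}
 r(\x,\y,\uu)=\log\frac{p(\x,\y|\uu)}{p(\x,\y)}. \label{eq:opt}
\end{equation}
Supplementary Material~\ref{app:gcl} contains the proof of the following Theorem.

\begin{Theorem}\label{th:gcl}
Suppose that these conditions hold:
\begin{enumerate}
\item The data follow Eq.~\ref{eq:f}, and $\tilde\f$ is invertible and differentiable.\label{as:f}
\item The innovations satisfy A1 and A2 with $k\ge2$.\label{as:s}
\item (Variability) For some values $\uu_0,\dots,\uu_{nk}$, the matrix\label{as:L}
\[
 \m L=\big(\ve\lambda(\uu_1)-\ve\lambda(\uu_0),\dots,\ve\lambda(\uu_{nk})-\ve\lambda(\uu_0)\big)
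\]
is invertible.
\item The regression function in Eq.~\ref{eq:r} reaches the optimum in Eq.~\ref{eq:opt}.\label{as:opt}
\item The map $\tilde\h(\x,\y)=(\h(\x,\y),\y)$ is injective.\label{as:h}
\item The functions $\h$ and $\ve\psi_a$ are differentiable.\label{as:psi}
\end{enumerate}
Then there are a permutation $\pi$ and continuous, strictly monotone functions $\kappa_a$ such that
\[
 h_a(\x,\y)=\kappa_a(s_{\pi(a)}),\qquad a=1,\dots,n,
\]
whenever $(\s,\y)\in\set S\times\set Y$ and $\x=\f(\y,\s)$.
\end{Theorem}

This gives Theorem~1 of \citet{Morioka2021}, whose assumptions are numbered in the same way. We have dropped the second derivatives of $q_{ij}$ and $\psi_{aj}$, and the linear independence of the $\psi_{aj}$. The regularity of $\h$ is left unstated in their Theorem, but their proof differentiates it twice. We differentiate it once, and Theorem~\ref{th:weak} removes even that.

\subsection{Time-Contrastive Learning (IIA-TCL)}

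When $\uu$ takes the values $1,\dots,T$, each with positive probability, IIA-TCL predicts it by multinomial logistic regression. The logit of class $\tau$ is $r(\x,\y,\tau)$ from Eq.~\ref{eq:r}. The vectors $\ve\mu_a(\tau)$ are now the class weights, and the biases are absorbed in $\phi$. The next statement gives Theorem~2 of \citet{Morioka2021}; see Supplementary Material~\ref{app:tcl}.

\begin{Theorem}\label{th:tcl}
Suppose that these conditions hold:
\begin{enumerate}
\item Assumptions~\ref{as:f}, \ref{as:s}, \ref{as:h} and \ref{as:psi} of Theorem~\ref{th:gcl} are satisfied.
\item The matrix $\m L=(\ve\lambda(2)-\ve\lambda(1),\dots,\ve\lambda(T)-\ve\lambda(1))$ has rank $nk$.
\item The classifier reaches its optimum, so that the softmax of the logits equals $p(\uu=\tau|\x,\y)$.
\end{enumerate}
Then the conclusion of Theorem~\ref{th:gcl} holds.
\end{Theorem}

\subsection{Weaker Conditions on the Networks}

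\citet{Morioka2021} expected their assumptions~\ref{as:h} and \ref{as:psi} not to matter in practice. The following Theorem, proven in Supplementary Material~\ref{app:weak}, largely confirms this. It is not used in the proofs of the first two.

\begin{Theorem}\label{th:weak}
Theorems~\ref{th:gcl} and \ref{th:tcl} remain true after either or both of these changes:
\begin{enumerate}
\item The functions $\tilde\f$, $\h$ and $\ve\psi_a$ are only assumed continuous, instead of differentiable.
\item Every $\q_i:\set S_i\to\R^k$ is assumed injective, instead of $\tilde\h$.
\end{enumerate}
\end{Theorem}

\section{EXAMPLES}
\label{sec:examples}

\paragraph{Piecewise Linear Networks}
The contrastive simulations of \citet{Morioka2021} use a leaky ReLU network for $\f$ and a maxout network for $\h$. Neither is differentiable everywhere, and $\tilde\h$ is not constrained to be invertible. The innovations are Gaussian, so $\q_i(s)=(s^2,s)^T$ is injective, and Theorem~\ref{th:weak} removes both obstacles. It also covers asymmetric Laplace innovations, whose statistics $(s,|s|)^T$ are neither differentiable nor strongly exponential.

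\paragraph{Necessity of A2(b)}
Suppose that $\q_1$ is constant on an open interval $J$. Take a smooth $\rho\not\equiv0$ with compact support in $J$ and $|\rho'|<1$. With $\s=\g(\x,\y)$, put
\[
 h_1=s_1+\rho(s_1)\sin y_1,\qquad h_a=s_a\quad(a\ge2).
\]
For each $\y$, the map $s_1\mapsto h_1$ is an increasing diffeomorphism which fixes every point outside $J$, and therefore preserves $J$. Thus $\tilde\h$ is invertible and $\q(\h)=\q(\s)$. The optimal regression function depends on $\s$ only through $\q(\s)$ (Eq.~\ref{eq:ratio}), so it is unchanged when $\s$ is replaced by $\h$. Hence $\h$ is optimal, although $h_1$ is not a function of the innovations.

For a concrete case, let $\f(\y,\s)=\s$, $Q_i=1$ and $\ve\psi_i(s)=\q_i(s)=((s-1)_+^3,(-s-1)_+^3)^T$. Let the $\uu_t$ be i.i.d.\ and uniform on $2n+1$ values, whose vectors $\ve\lambda(\uu)$ are affinely independent and have negative entries. The statistics are $C^2$ and satisfy A2(a). Since $\y$ is independent of $(\s,\uu)$, the term $\eta$ splits as $\beta(\h)+\gamma(\y)$. All the assumptions of the original Theorem therefore hold if strong exponentiality is read as A2(a) alone, and its conclusion fails.

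\paragraph{Necessity of Continuity}
Let $\set S=\set Y=\R^n$ and $\q_i(s)=(s^2,s^4)^T$. Take $\h=\s$, except that the sign of $h_1$ is reversed when $y_1<0$. Again $\tilde\h$ is invertible and $\q(\h)=\q(\s)$, so the continuity of $\h$ cannot be omitted.

\section{DISCUSSION}

The proof shares its opening with earlier work. Subtracting the log-density ratio at a reference value of $\uu$ is due to \citet{Hyvarinen2016} and \citet{Hyvarinen2019}, and the treatment of the past $\y$ is that of \citet{Morioka2021}. To invert the affine relation we use differences of the sufficient statistics instead of their derivatives, as \citet{Lachapelle2022} do. This dispenses with Lemma~3 of \citet{Khemakhem2020}.

The main saving comes afterwards. The original proof needs a $2n\times nk$ matrix of first and second derivatives of the $\psi_{aj}$ to have rank $2n$, for which it cites Lemmas~4 and 5 of \citet{Khemakhem2020}. This rank can drop at individual points, as it does for $(z,z^3)$ at $z=0$, so those points need separate care. The outcome is a statement about the Jacobian at each point, which must then be made global. Lemma~\ref{lem:line} below replaces this whole sequence. It compares the derivative of one summand at any point with the derivative of the other at any point, so it only needs the curve to bend somewhere. The past and the other innovations are eliminated together, as a single summand.

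Lemma~\ref{lem:line} concerns a functional equation of Pexider type, and the geometry behind it is familiar. The sum of two plane curves has interior points unless they lie on parallel lines; see the theorem of Kleptsyn in \citet[Theorem~3.8]{Hare2015}, and \citet{Banakh2018} for related results. We do not use those theorems. The closest idea we know in NICA is that of \citet{Sorrenson2020}, who also exploit the nonlinear relation between the two statistics of a component.

We have not reconsidered the hidden Markov version of IIA, treated in the supplement of \citet{Morioka2021}, which additionally requires identifying the hidden chain. Like the original Theorems, ours describe the population optimum, and say nothing about finite samples or about networks that cannot reach it.

\section{CONCLUSION}

We gave a self-contained proof that IIA identifies the innovations of a general NVAR process. Once the usual affine relation is obtained, the components are separated by the fact that a curve has only one tangent direction at each parameter value. The argument serves both contrastive algorithms, and extends to continuous networks. Since $\f$ may ignore the past, it also applies to NICA with an observed auxiliary variable and at least two sufficient statistics per component.

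\newpage
\appendix
\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem~\ref{th:gcl}}
\label{app:gcl}

Let $\vv=\h\circ\tilde\f$ express the features as functions of $(\s,\y)\in\set S\times\set Y$. Let $\ve\psi(\vv),\ve\mu(\uu)\in\R^{nk}$ stack the vectors $\ve\psi_a(v_a)$ and $\ve\mu_a(\uu)$.

\medskip\noindent
\textit{\textbf{Step 1} (the affine relation).}
A ratio of densities is unchanged by the invertible change of variables $\tilde\f$. So Eq.~\ref{eq:opt} and A1 give
\begin{equation}
 r=\log\frac{p(\s|\uu)\,p(\y|\uu)}{p(\s,\y)}=\ve\lambda(\uu)^T\q(\s)+\phi^\circ(\y,\uu)+\eta^\circ(\s,\y), \label{eq:ratio}
\end{equation}
where $\phi^\circ=\log p(\y|\uu)-\sum_i\log Z_i(\uu)$ and $\eta^\circ=-\log\mathbb E_{\uu}\exp[\ve\lambda(\uu)^T\q(\s)+\phi^\circ(\y,\uu)]$. Equate this with Eq.~\ref{eq:r}, and subtract the equation at $\uu_0$ from those at $\uu_1,\dots,\uu_{nk}$. The terms $\eta$ and $\eta^\circ$ cancel, leaving
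\begin{equation}
 \m L^T\q(\s)=\m M^T\ve\psi(\vv(\s,\y))+(\text{a function of }\y), \label{eq:diff}
\end{equation}
where $\m M$ has columns $\ve\mu(\uu_l)-\ve\mu(\uu_0)$. Multiplying by a left inverse of $\m L^T$ gives $\q(\s)=\m A\ve\psi(\vv(\s,\y))+\m c(\y)$, with $\m A$ of size $nk\times nk$.

The differences $\q(\s)-\q(\s')$ span $\R^{nk}$, as one sees from A2(a) by varying one coordinate at a time. Holding $\y$ fixed shows that they all lie in the range of $\m A$. So $\m A$ has an inverse $\m B$. Writing $\m B_{ai}$ for its $k\times k$ blocks, we obtain, for some functions $\m d_a$,
\begin{equation}
 \ve\psi_a(v_a(\s,\y))=\sum_{i=1}^n\m B_{ai}\q_i(s_i)+\m d_a(\y),\qquad a=1,\dots,n. \label{eq:sum}
\end{equation}

\medskip\noindent
\textit{\textbf{Step 2} (only one summand varies).}
Fix $a$. The matrix $(\m B_{a1},\dots,\m B_{an})$ has rank $k$, so already for fixed $\y$ the differences between values of Eq.~\ref{eq:sum} span $\R^k$. In particular some summand $\m B_{ai}\q_i(s_i)$ is not constant and, as $k\ge2$, the values do not lie on a line. Apply Lemma~\ref{lem:line} below, with this summand as $\F$ and the sum of all the other terms as $\G$. It shows that $\G$ is constant:
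\begin{equation}
 \ve\psi_a(v_a(\s,\y))=\m B_{ai}\q_i(s_i)+\text{const}. \label{eq:one}
\end{equation}
The differences between these values span $\R^k$, so $\m B_{ai}$ is invertible. Put $\pi(a)=i$.

\medskip\noindent
\textit{\textbf{Step 3} (from statistics to features).}
Fix $s_i$ and let all the other variables range over their connected domain. Then $v_a$ ranges over an interval $J$, on which $\ve\psi_a$ is constant by Eq.~\ref{eq:one}. If $J$ had interior points, Eq.~\ref{eq:one} would make $(\s,\y)\mapsto\q_i(s_i)$ constant on the non-empty open set $v_a^{-1}(\operatorname{int}J)\subset\set S\times\set Y$, contrary to A2(b). So $J$ is a single point. In other words, $v_a=\kappa_a(s_{\pi(a)})$ for a continuous function $\kappa_a$.

Finally, $\s\mapsto\vv(\s,\y)$ is injective, because $\tilde\h\circ\tilde\f$ is. Every coordinate of $\s$ must therefore occur in some $v_a$, so $\pi$ is a permutation. For the same reason each $\kappa_a$ is injective, and hence strictly monotone. \qed

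\begin{Lemma}\label{lem:line}
Let $\set U$ and $\set V$ be connected open subsets of Euclidean spaces. Let $v:\set U\times\set V\to\R$ be differentiable, let $\ve\psi$ be a differentiable curve in $\R^k$, and suppose that
\[
 \ve\psi(v(\ve\xi,\ve\zeta))=\F(\ve\xi)+\G(\ve\zeta)\qquad\text{for all }\ve\xi\in\set U,\ \ve\zeta\in\set V.
\]
If neither $\F$ nor $\G$ is constant, then all these values lie on one line.
\end{Lemma}

\begin{proof}
The identity shows that $\F$ and $\G$ are differentiable. Any partial derivative of $\F$ at any $\ve\xi$, and any partial derivative of $\G$ at any $\ve\zeta$, are multiples of the same vector $\ve\psi'(v(\ve\xi,\ve\zeta))$. Some partial derivative of $\G$ takes a value $\m e\ne0$, so all partial derivatives of $\F$, at all points, lie in $\R\m e$. One of these is non-zero, so all partial derivatives of $\G$ lie in $\R\m e$ too. The component of $\F+\G$ orthogonal to $\m e$ thus has zero derivative, and is constant.
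\end{proof}

\subsection{Proof of Theorem~\ref{th:tcl}}
\label{app:tcl}

A difference of two logits is the logarithm of the posterior odds. Conditioning on $(\x,\y)$ is the same as conditioning on $(\s,\y)$, so Bayes' rule and A1 give
\[
 r(\x,\y,\tau)-r(\x,\y,1)=\log\frac{p(\s|\tau)\,p(\y|\tau)\,p(\tau)}{p(\s|1)\,p(\y|1)\,p(1)}
 =(\ve\lambda(\tau)-\ve\lambda(1))^T\q(\s)+(\text{a function of }\y\text{ and }\tau).
\]
Stacking these equations for $\tau=2,\dots,T$ gives Eq.~\ref{eq:diff}, where $\m L$ and $\m M$ now have $T-1$ columns. Since $\m L$ has rank $nk$, its transpose has a left inverse, and the rest of the proof is unchanged. \qed

\subsection{Proof of Theorem~\ref{th:weak}}
\label{app:weak}

For the first change, note that derivatives were used only inside Lemma~\ref{lem:line}, which we replace by Lemma~\ref{lem:cont} below. The ratio in Eq.~\ref{eq:opt} is understood as a Radon--Nikodym derivative. It is still unchanged by $\tilde\f$, which is Borel measurable together with its inverse.

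For the second change, note that the injectivity of $\tilde\h$ was used only in the last paragraph of Step~3, to show that $\s\mapsto\vv(\s,\y)$ is injective. If every $\q_i$ is injective, this already follows from the relation $\q(\s)=\m A\ve\psi(\vv(\s,\y))+\m c(\y)$ of Step~1. \qed

\begin{Lemma}\label{lem:cont}
Lemma~\ref{lem:line} holds when $v$ and $\ve\psi$ are only continuous.
\end{Lemma}

We use Minkowski's theorem in the following form: if $E\subset\R^k$ is compact, then the convex hull of $E$ is the convex hull of its own extreme points, and these belong to $E$ \citep[Sections~17 and 18]{Rockafellar1970}.

\begin{proof}
Since $\set V$ is connected and $\G$ is not constant, there is a point $\ve\zeta_0$ such that $\G$ is not constant on any neighborhood of it. Moving a constant from $\G$ to $\F$, we may assume $\G(\ve\zeta_0)=0$. Let $K\subset\set U$ be the image of a path on which $\F$ is not constant. Then $I=v(K,\ve\zeta_0)$ is a compact interval of positive length, and $E=\ve\psi(I)=\F(K)$ is compact.

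Take any interior point $z=v(\ve\xi,\ve\zeta_0)$ of $I$, with $\ve\xi\in K$. For $\ve\zeta$ close to $\ve\zeta_0$, we still have $v(\ve\xi,\ve\zeta)\in I$. Also, $v(\cdot,\ve\zeta)$ still takes values on both sides of $z$ on $K$, so that $v(\ve\xi',\ve\zeta)=z$ for some $\ve\xi'\in K$. Choose such a $\ve\zeta$ with $\m e=\G(\ve\zeta)\neq0$. Then both
\[
 \ve\psi(z)+\m e=\ve\psi(v(\ve\xi,\ve\zeta))\qquad\text{and}\qquad\ve\psi(z)-\m e=\F(\ve\xi')
\]
belong to $E$, so $\ve\psi(z)$ is not an extreme point of the convex hull of $E$. Only the images of the two endpoints of $I$ can be extreme. By Minkowski's theorem $E$ lies on a line, and this line has direction $\m e$.

Any three points of $\set U$ lie on such a path, so all of $\F(\set U)$ lies on one line, which again has direction $\m e$. By symmetry, $\G(\set V)$ lies on a line. That line contains $0$ and $\m e$, so the two lines are parallel, and their sum is a line.
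\end{proof}

\end{document}
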